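# When Is One Bit of Reputation Enough? Social Norm Design with Limited Observations

Claude

*Autonomous unpublished manuscript*

***Abstract*— Information exchange systems deter free-riding by labelling users good or bad. In the model of Xu and van der Schaar, each user samples $M$ labels, forms a noisy belief about the fraction of good users, and plans as if this belief would persist. They found that the mildest punishment is often the best member of a family of binary norms. We ask whether it remains best when the system may keep a richer record behind each label. We allow any finite set of records and any randomized update rule that, like theirs, changes a record only when its owner meets a good requester. The discount factor is assumed to exceed the cost-to-benefit ratio, and norms are compared by their best equilibria. The answer turns on an explicit critical benefit-to-cost ratio $\gamma_M$, which decreases from about $3.214$ at $M=0$ to $(3+\sqrt5)/2$ as $M\to\infty$. At or below $\gamma_M$, the mildest norm never maximizes welfare. It is beaten by a norm in which a run of services earns a chance of being forgiven. Above $\gamma_M$, the mildest norm is exactly optimal, however many records are allowed, provided that users are sufficiently patient or make sufficiently many observations. Norms that punish every refusal never improve on it.**

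## I. Introduction

A website on which users serve one another can store much more about a user than it displays. It can count services, escalate punishments, or grant occasional exemptions, while showing only a good or bad label. Whether such bookkeeping is useful is a basic design question for social norms in the sense of Kandori [2].

When beliefs are accurate, very simple reputations are known to perform well. Dellarocas [3] shows this for one long-lived seller. Zhang, Park and van der Schaar [4] study norms with many reputation levels that all users obey, and show that two levels are nearly efficient when users are patient and errors and turnover are rare. In evolutionary models with noisy private assessment, on the other hand, a score behind a binary judgment can correct errors and stabilize cooperation [5].

Xu and van der Schaar [1] introduced a different friction. Actions are monitored perfectly, but each user sees only $M$ reputations, and a user who becomes too pessimistic about the society refuses to serve. They optimize one parameter of a binary norm, the probability that a service restores a good label. For $M=0,1$ and a large benefit-to-cost ratio $\gamma$, they find that it should equal one. We call this the *mildest norm*. They suggest that this parameter plays much the same role as additional reputation levels would.

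This paper examines whether anything is lost by keeping only two states. We retain the beliefs, the public labels and the social strategy of [1]. We also retain the rule that meeting a bad requester changes nothing, known as "Staying" in [6]. Subject to this rule, the records are arbitrary. Assuming that the discount factor exceeds $1/\gamma$, we obtain the following results on equilibrium welfare.

- Longer or graded punishments do not help: no norm that punishes every refusal beats the mildest norm (Proposition 3).
- If $\gamma\le\gamma_M$, a norm with *earned forgiveness* beats the mildest norm (Proposition 5). For fixed $M$, with $\gamma$ near one and patient users, it reduces the welfare loss by an arbitrarily large factor relative to every two-state norm (Proposition 6).
- If $\gamma>\gamma_M$ and pessimistic beliefs are sufficiently rare, no norm in our class beats the mildest norm (Proposition 7). The condition is explicit and does not depend on the number of records.

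Random forgiveness is familiar from generous tit-for-tat [7]. Offering an option whose use an agent mispredicts is an idea from behavioral contract theory [8][9][10], and has recently been studied in credit markets with random discount factors [11]. Our construction uses both ideas. Our upper bound uses the standard device of adding potential differences to an average cost [12]. The contribution is the location of the critical ratio, together with potentials that prove optimality above it.

Section II gives the model. Section III treats the users' decisions and the equilibria. Section IV contains the design results, Section V gives numerical illustrations, and Section VI concludes.

## II. System Model

### A. Setup

There is a unit mass of users. In every period, each user makes one request and receives one from a uniformly random partner. Serving costs the provider $c$ and gives the requester $b>c$. The discount factor is $\beta\in(0,1)$. We write

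$$\gamma=\frac bc,\qquad d=\frac1\gamma,\qquad n=M+1,\qquad t=\frac{1-\beta}{\beta(\gamma-1)}. \tag{1}$$

Throughout we assume $\beta>c/b$, which is equivalent to $t<1$.

### B. Social norms with records

A *norm* consists of a finite set $\Theta$ of records, a label $g:\Theta\to\{0,1\}$ with $1$ meaning good, and stochastic matrices $P_1,P_0$ on $\Theta$. A user knows its own record and sees only the labels of others.

Providers are asked to serve good requesters only. After meeting a good requester, the provider's record moves according to $P_1$ if it serves and $P_0$ if it refuses. After meeting a bad requester the record is unchanged, so bad requesters are never served.

Put $h=1-g$. For any function $\psi$ on $\Theta$, we abbreviate

$$\psi_1=P_1\psi,\qquad \psi_0=P_0\psi .$$

Thus $g_0(s)$ is the probability of a good label after a refusal at record $s$, and $h_1(s)$ is the probability of a bad label after a service. The mildest norm has two records and $g_0=h_1=0$.

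### C. Belief heterogeneity

Let $x$ be the fraction of good users and $y=1-x$. As in [1], in each period a user samples $M$ labels and draws a belief $\rho$ from the resulting beta posterior. The distribution function of $\rho$ is

$$F(\rho\mid x)=\sum_{j=0}^M\binom Mj y^jx^{M-j}B_j(\rho),\qquad B_j(\rho)=\Pr\{\mathrm{Bin}(n,\rho)\ge n-j\}. \tag{2}$$

Let $f$ be its density. We measure the rarity of pessimistic beliefs by

$$\epsilon=n^2\,t^{\max\{M,1\}}. \tag{3}$$

This tends to zero as $\beta\to1$, and also as $M\to\infty$.

**Proposition 1**:

1. $F(\rho\mid x)$ is nonincreasing in $x$, and $\rho^n\le F\le n\rho$.
2. $nx^M\rho^M\le f\le nF/\rho$. In particular, $F/\rho^n$ is nonincreasing in $\rho$.
3. If $\epsilon\le1/8$ and $y\le4t^n$, then
$$F(t\mid x)\le2t^n,\qquad (1-8\epsilon)F(t\mid x)\le x^Mt^n,\qquad |\partial_xF(t\mid x)|\le2\epsilon .$$

**Proof**: Part 1 holds because $B_j$ increases with $j$. The density is a nonnegative combination of the functions $\rho^{M-j}(1-\rho)^j$, with $j=0$ term $nx^M\rho^M$. Hence $f/\rho^M$ is nonincreasing, and integration gives part 2.

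The union bound $B_j\le\rho^n(n/\rho)^j$ gives

$$F(\rho\mid x)\le\rho^n(x+ny/\rho)^M. \tag{4}$$

Under the hypotheses of part 3, it follows that $F(t\mid x)\le t^ne^{4\epsilon}$. Also $x^M\ge1-4\epsilon$. This proves the first two claims. Finally,

$$|\partial_xF|=M\sum_j\binom{M-1}jy^jx^{M-1-j}(B_{j+1}-B_j)\le Mnt^Me^{4\epsilon}\le2\epsilon .\qquad ■$$

## III. System Dynamics and Equilibrium

### A. User's decision problem

Following [1], a user with belief $\rho$ plans as if a fraction $\rho$ of users will always be good, good users will comply, and bad users will refuse. It takes the first action of an optimal plan, with ties broken arbitrarily. Our users optimize over all plans. The thresholds in [1] are computed from single deviations, which gives the same behavior under the mildest norm.

We call $\xi=\rho/t-1$ the user's *type*, and define

$$\delta=\frac{\beta\rho}{1-\beta+\beta\rho}=\frac{1+\xi}{\gamma+\xi},\qquad A=\gamma\delta=1+(1-\delta)\xi,\qquad \eta=1-\frac1A=\frac{(1-d)\xi}{1+\xi}. \tag{5}$$

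These formulas make sense for all $\xi>-1$. The next result shows that a belief acts exactly like a discount factor.

**Proposition 2**: Let $Z$ be the unique solution of

$$Z=\max\{C,D\},\qquad C=Ag_1-1+\delta Z_1,\qquad D=Ag_0+\delta Z_0. \tag{6}$$

Serving is optimal for type $\xi$ when $C\ge D$, and refusing is optimal when $D\ge C$. The solution $z$ for type $0$ satisfies

$$z=\max\{dz_1-h_1,\ g_0+dz_0\},\qquad g_0\le z\le\frac1{1-d}. \tag{7}$$

Moreover, $Z/A$ is nonnegative, continuous and nondecreasing in $\xi$, and $|Z-z|\le|\xi|/(1-d)$.

**Proof**: The perceived value at the start of a period satisfies

$$V=\rho bg+\rho\max_{a\in\{0,1\}}(\beta V_a-ca)+(1-\rho)\beta V.$$

Call the maximum $cZ$. Then $\beta V/c=\delta(\gamma g+Z)$, which gives (6) and (7). The map in (6) is a monotone contraction that depends continuously on $\xi$.

The function $Y=Z/A$ solves $Y=\max\{\eta-h_1+\delta Y_1,\ g_0+\delta Y_0\}$. It is nonnegative, and both $\eta$ and $\delta$ increase with $\xi$, so it is nondecreasing in $\xi$. Finally, in the maximum norm,

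$$\|Z-z\|\le|\delta-d|\Big(\gamma+\frac1{1-d}\Big)+\delta\|Z-z\|,$$

and $\delta-d=d(1-\delta)\xi$. ■

### B. Dynamics and equilibrium

Let $\mu$ be the distribution of records and $E$ the expectation under $\mu$, so that $x=Eg$. Let $p(s)$ be the probability, under $F(\cdot\mid x)$, that a user with record $s$ refuses a good requester. Let $P$ be the matrix whose row $s$ is $(1-p(s))P_1(s,\cdot)+p(s)P_0(s,\cdot)$. The distribution evolves by

$$\mu\mapsto(1-x)\mu+x\mu P. \tag{8}$$

**Definition 1.** An *equilibrium* is a fixed point of (8). Its *welfare* is the fraction of requests served, $W=x(1-\bar p)$, where $\bar p=Ep$.

The average payoff is $(b-c)W$. The metric of [1] is $x$, but in our larger class $x$ is trivially maximized by labelling everyone good. Equilibria with $x=0$ have $W=0$. In all others $\mu P=\mu$, and so

$$y=E\big[p(1-g_0)+(1-p)h_1\big]. \tag{9}$$

Under the mildest norm $C-D=A-1$, so users serve when $\rho>t$ and refuse when $\rho<t$. Its best equilibrium is the largest root $x_*\in(0,1)$ of $x=1-F(t\mid x)$. Its welfare is $W_*=x_*^2$.

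### C. Two benchmarks

The first part of the next result covers the family in [1] and every other scheme that punishes each refusal, for however long.

**Proposition 3**:

1. If $g_0\equiv0$, every equilibrium has $W\le W_*$.
2. If $|\Theta|\le2$, every equilibrium has $W\le(1+t^n)^{-2}$.

**Proof**: We may assume $x>0$.

(1) For $\xi<0$, the function $Z=0$ solves (6) with $C<D$. Hence $y\ge\bar p\ge F(t\mid x)$. The intermediate value theorem gives $x\le x_*$, and so $W\le x(1-F(t\mid x))\le x_*^2$.

(2) If the label is constant, nobody serves. Otherwise let $s^+$ be the good record and $s^-$ the bad one. If $p(s^+)=1$, then $W\le x(1-x)\le1/4$, which suffices. If not, take the least type $\xi$ for which serving is optimal at $s^+$. Put

$$U=\gamma+Z(s^+)-Z(s^-),\qquad m(s)=\max_a\{\delta g_a(s)U-a\},\qquad \alpha=\max_a g_a(s^-).$$

By (6), $U=\gamma+m(s^+)-m(s^-)$. Since $|m(s^+)-m(s^-)|\le\delta|U|$, we have $U>0$. Optimality of serving gives $\delta(1-g_0(s^+))U\ge1$ and $m(s^+)\le\delta U-1$.

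From $m(s^-)\ge0$ we get $(1-\delta)U\le\gamma-1$, and hence $\xi\ge0$. From $m(s^-)\ge\delta\alpha U-1$ we get $\alpha U\le\gamma$, and hence $\alpha\le(1+\xi)(1-g_0(s^+))$.

Balance of flows requires $xp(s^+)(1-g_0(s^+))\le y\alpha$, and Proposition 1 gives $p(s^+)\ge t^n(1+\xi)^n$. Thus $y$ and $\bar p$ are both at least $xt^n$. It follows that $x\le(1+t^n)^{-1}$ and $W\le x(1-xt^n)\le(1+t^n)^{-2}$. ■

## IV. Optimal Norm Design

We call the mildest norm *optimal* if no equilibrium of any norm has $W>W_*$. Define

$$\kappa=\frac d{(1-d)^2},\qquad \Gamma=1-\kappa-\frac{1-d}{2n}. \tag{10}$$

The quantity $\Gamma$ increases strictly with $\gamma$ and with $M$. Let $\gamma_M$ be its unique zero in $\gamma>1$. Then $\gamma_M$ decreases to the solution of $\kappa=1$, which is $(3+\sqrt5)/2$.

The three terms of $\Gamma$ have a simple reading. A small promise of forgiveness raises the belief threshold at the record where it applies, by one unit, say. It lowers the thresholds at the records leading there, because a pessimist serves now in order to refuse later. These reductions can add up to $(d+d^2+\cdots)/(1-d)=\kappa$ units. Forgiveness also saves some punishment, which accounts for the last term.

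### A. Small benefit-to-cost ratios: earned forgiveness

A *ladder norm* has parameters $L\ge1$, $\pi\in(0,1]$ and $r\in[0,1-d)$. A record consists of a level $j\in\{0,\dots,L\}$ and a label.

- At level $j<L$, a service gives a good label. It leads to level $j+1$ with probability $\pi$ and to level $0$ otherwise. A refusal gives a bad label and leads to level $0$.
- At level $L$, a service gives a good label and leads to level $0$. A refusal leaves the user at level $L$ and gives a good label with probability $r$.

For $r=0$, labels and actions are those of the mildest norm.

**Proposition 4**: Let $r>0$. At each level $j$, types above a threshold $\xi(j)$ serve and types below it refuse. Here $\xi(L)=r/(1-d-r)$, and for $1\le k\le L$, the threshold $\xi(L-k)\in(-1,0)$ is the root of

$$\eta+\frac{r}{(1-\delta)\sum_{i=1}^k(\delta\pi)^{-i}}=0. \tag{11}$$

**Proof**: The function $Y=Z/A$ depends only on the level, and

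$$Y(L)=\max\{\eta+\delta Y(0),\ r+\delta Y(L)\},$$
$$Y(j)=\max\{\eta+\delta\pi Y(j+1)+\delta(1-\pi)Y(0),\ \delta Y(0)\}\qquad(j<L).$$

If $\eta\ge r$, then $Y\equiv\eta/(1-\delta)$. Serving is strictly optimal everywhere, except for a tie at level $L$ when $\eta=r$.

If $\eta<r$, refusing is strictly optimal at level $L$, and $Y(L)=r/(1-\delta)$ is the largest value of $Y$. By backward induction, $Y$ is nondecreasing in the level. Put $S(L)=Y(L)$ and $S(j)=\eta+\delta\pi S(j+1)$. Then $S$ increases with $j$, and $S(L-k)$ has the sign of the left side of (11).

If $S(0)\le0$, then $Y=\max\{S,0\}$ solves the equations, and the advantage of serving at $j<L$ has the sign of $S(j)$. If $S(0)>0$, then $Y(0)\ge S(0)>0$. So $Y(j)\ge Y(0)>\delta Y(0)$, and serving is strictly optimal at every $j<L$.

Finally, the left side of (11) increases strictly with $\xi$. It tends to $-\infty$ as $\xi\to-1$ and is positive at $\xi=0$. ■

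**Proposition 5**: If $\gamma\le\gamma_M$, then for every $\beta>c/b$ some ladder norm has an equilibrium with $W>W_*$. If $x_*$ is stable in the sense of [1], that is, $|\partial_xF(t\mid x_*)|<1$, this equilibrium can be chosen locally asymptotically stable.

**Proof**: Fix $L$ and $\pi$. The thresholds are smooth in $r$ near $0$, with

$$\xi(L)=\frac r{1-d}+O(r^2),\qquad \xi(L-k)=-\frac{r}{(1-d)^2\sum_{i=1}^k(d\pi)^{-i}}+O(r^2).$$

First hold the belief distribution at $F(\cdot\mid x)$, and put $q=F(t\mid x)\in(0,1)$. Let $\bar p(x,r)$ and $y(x,r)$ be the refusal rate and the mass of bad users in the stationary chain. At $r=0$, the stationary law $\nu$ of the level satisfies $\nu(L-k)=\nu(L)\pi^{-k}(1-q)^{1-k}$. By (9), uniformly in $x$,

$$\bar p(x,r)+y(x,r)=2q+r\nu(L)\left[\frac{2tf(t\mid x)}{1-d}(1-K)-q\right]+O(r^2), \tag{12}$$

where

$$K=\frac1{1-d}\sum_{k=1}^L\frac{d^k(1-q)^{1-k}}{1+d\pi+\dots+(d\pi)^{k-1}}. \tag{13}$$

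Since $q>0$, we can take $L$ large and then $\pi$ small so that $K>\kappa$ at $x=x_*$. As $\Gamma\le0$, this gives $1-K<(1-d)/(2n)$. Since $0<tf\le nq$, the bracket in (12) is negative at $x_*$, and hence near $x_*$.

We have $y(x,r)\le\bar p(x,r)$, so $1-y(x_*,r)>x_*$ for small $r>0$. The map $x\mapsto1-y(x,r)$ therefore has a fixed point $x(r)>x_*$, which gives an equilibrium. As $r\to0$, every limit point of $x(r)$ solves $x=1-F(t\mid x)$, so $x(r)\to x_*$. At $x(r)$, for small $r$,

$$W=(1-q)^2-(1-q)(\bar p+y-2q)+O(r^2)>(1-q)^2\ge x_*^2.$$

For stability, consider the Jacobian of (8) at the limiting equilibrium with $r=0$. There $x$ evolves autonomously, with multiplier $1-x_*(1-|\partial_xF|)\in(0,1)$. On zero-sum perturbations that preserve $x$, the Jacobian acts as $(1-x_*)I+x_*P$. Since $P$ has a single recurrent class, this restriction has spectral radius below one. The claim follows by continuity in $r$. ■

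The improvement need not be small relative to the loss $1-W$.

**Proposition 6**: Fix $M$ and $\gamma<\gamma_M$, and let $\beta\to1$. The least loss among norms with two records is $(2+o(1))t^n$. Some ladder norm, independent of $\beta$, has loss $(\lambda+o(1))t^n$ with $\lambda<2$. For $\gamma$ close enough to $1$, the constant $\lambda$ can be made arbitrarily small.

**Proof**: Fix a ladder norm. Its thresholds do not depend on $\beta$. For small $t$, the map $x\mapsto1-y(x,r)$ is positive and so has a positive fixed point. There $y=O(t)$ by Proposition 1, and then $y=O(t^n)$ by (4). Using (4) again, the refusal probability at level $j$ is asymptotic to $t^n(1+\xi(j))^n$. Hence

$$\lambda=2\sum_{j=0}^L\nu(j)(1+\xi(j))^n-r\nu(L)(1+\xi(L))^n,\qquad \nu(j)\propto\pi^j. \tag{14}$$

The case $r=0$, together with Proposition 3, proves the first claim.

The derivative of (14) at $r=0$ is $\nu(L)[2n(1-K)/(1-d)-1]$, where $K$ is given by (13) with $q=0$. This $K$ can be made arbitrarily close to $\kappa$. Since $\Gamma<0$, the derivative can be made negative.

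For the last claim, take $\pi=1$ and $r=(1-d)/2$, so that $\xi(L)=1$. For fixed $\xi\in(-1,0)$, the left side of (11) tends to $(1+\xi)/(2k)>0$ as $\gamma\to1$. Thus $\xi(j)\to-1$ for all $j<L$, and $\lambda\to2^{n+1}/(L+1)$. The length $L$ is arbitrary. ■

### B. Large benefit-to-cost ratios: optimality of the mildest norm

In this subsection we assume $\Gamma>0$ and fix an arbitrary norm. Then $\kappa<1$, so $d<(3-\sqrt5)/2<0.382$ and $z\le1.62$. If $n=1$, then also $d<5/16$.

Let $\bar\xi=3$ if $n=1$, and $\bar\xi=2$ otherwise. For $0\le\xi\le\bar\xi$ we have $\delta\le0.65$ and $\eta\le3/4$. Put $\Lambda=2n-1+d$, so that $2n\Gamma=\Lambda-2n\kappa$.

We use two potentials, both of which vanish for the mildest norm. The first is $z$, which measures promised forgiveness. The second measures pending punishment, and is the unique solution of

$$H=\min\{h_1+\tfrac23H_1,\ \tfrac34+\tfrac23H_0\}. \tag{15}$$

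It satisfies $0\le H\le9/4$. For a type $\xi$, put $w=Z-\xi$. Equation (6) becomes

$$w=\max\{-Ah_1+\delta w_1,\ \ Ag_0-(1-\delta)\xi+\delta w_0\}, \tag{16}$$

where the first branch corresponds to serving.

**Lemma 1**: If $0<\xi\le\bar\xi$ and $0<\omega\le1-2d$, then

$$\max\{-AH,\ Az-\xi\}\le w\le\min\left\{z+\frac{d\xi}{1-d},\ \ \frac{z+H}{1-\omega}+\frac{d\,\xi\eta}{(1-d)\omega}\right\}.$$

**Proof**: The function $-w/A$ is the fixed point of the monotone contraction $\psi\mapsto\min\{h_1+\delta\psi_1,\ \eta-g_0+\delta\psi_0\}$. This map sends $H$ to a function at most $H$, so $w\ge-AH$. The other lower bound and the first upper bound come from Proposition 2.

If $\eta\ge\omega$, the first upper bound implies the second. Suppose $\eta<\omega$. Then $\delta=d/(1-\eta)\le1/2$, so $\xi\le\gamma-2$ and $d\xi/(1-d)\le\xi/(1+\xi)\le3/4$. We show by induction on $J\ge0$ that

$$w\le A^J(z+H)+\delta^J\frac{d\xi}{1-d}. \tag{17}$$

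The first upper bound gives the case $J=0$. It also gives every case at records where $H\ge3/4$.

At any other record, $H=h_1+\frac23H_1$, so (7) gives $d(z_1+H_1)\le z+H$. Since $\delta=Ad$, the bound for $J$ implies the bound for $J+1$ on the first branch of (16). The second branch is at most

$$A(g_0+dz_0)+\frac{\delta d\xi}{1-d}-(1-\delta)\xi\le Az.$$

This proves (17). Now take $J=\lfloor\omega/\eta\rfloor$. Then $A^{-J}=(1-\eta)^J\ge1-\omega$ and $\delta^J\le1/(J+1)\le\eta/\omega$. ■

Put $G=2-g_0+0.98H_0$, so that $1\le G\le4.25$.

**Lemma 2**: Consider a record at which $z=g_0+dz_0$ and serving is optimal for some type $\xi\in(0,\bar\xi]$. Put $u=z_1+H_1$. Then

$$(1+\xi)^nG\ge2+\Lambda(z-0.99u).$$

**Proof**: Put $X=dw_1$, $\hat g=g_0-\delta H_0$ and $\hat z=z-\eta\delta H_0$. Comparing the branches of (16) and dividing by $A$ gives $g_0+dw_0\le\eta+X$. The two lower bounds of Lemma 1 turn this into $\hat g\le\eta+X$ and $g_0+\delta z_0\le\eta+d\xi+X$. Averaging these with weights $\eta$ and $1-\eta$ bounds $\hat z$. Thus

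$$\hat g\le\min\{1,\ \eta+X\},\qquad \hat z\le\xi-(1+d)\xi\eta+X. \tag{18}$$

The upper bounds of Lemma 1 give

$$X\le du+\frac{d^2}{(1-d)^2}\Big(1+\frac1\xi\Big)\xi\eta, \tag{19}$$

$$X\le\frac{du}{1-\omega}+\frac{d^2}{(1-d)\omega}\,\xi\eta. \tag{20}$$

We have $n\xi/(1+\xi)^{n+1}\le1/e$ and $\delta(1-d)\le4(\gamma-1)/(\gamma(\gamma+3))\le4/9$. Hence

$$\delta+\frac{\Lambda\eta\delta}{(1+\xi)^n}\le0.65+\frac8{9e}<0.98 .$$

It therefore suffices to prove

$$(1+\xi)^n(2-\hat g)\ge2+\Lambda Q,\qquad Q=\hat z-0.99u. \tag{21}$$

*Case $n=2$.* Use (18), together with $\xi^2\hat g\le\xi^2$ and $\xi-\eta=\frac{d+\xi}{1-d}\eta\ge(1+d)(d+\xi)\eta$. This gives

$$(1+\xi)^2(2-\hat g)-2-(3+d)\hat z\ \ge\ (1+d)(3+2d+\xi)\xi\eta-(4+d+2\xi)X.$$

We need the right side to be at least $-0.99(3+d)u$.

For $\xi\le1$, take $\omega=\sqrt5-2$ in (20), which gives

$$X\le1.31\,du+2.62\,d\,\xi\eta. \tag{22}$$

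It is then enough that

$$1.31d(6+d)\le0.99(3+d),\qquad 2.62d(4+d+2\xi)\le(1+d)(3+2d+\xi).$$

In each inequality, the left side minus the right side is convex in $d$ and affine in $\xi$. It is negative at the four corners of $[0,0.382]\times[0,1]$.

For $1\le\xi\le2$, use (19) and $d^2/(1-d)^2\le d$. The claim follows from $d(8+d)\le0.99(3+d)$ and

$$d(4+d+2\xi)(1+1/\xi)\le12.8d\le4+6d\le(1+d)(3+2d+\xi).$$

*Case $n\ge3$.* By (18) and (22), $\xi\ge Q$. If $Q\ge0$, the previous case shows that the left side of (21) is at least

$$(1+(n-2)Q)(2+(3+d)Q)\ge2+\Lambda Q.$$

If $Q<0$, it is at least $2+(3+d)Q\ge2+\Lambda Q$.

*Case $n=1$.* Put $m=2+d+\xi\le\xi+37/16$. By (18), a sufficient condition for (21) is

$$mX\le0.99(1+d)u+(1+d)^2\xi\eta. \tag{23}$$

Since $d\le5/16$,

$$\frac d{1+d}\le\frac5{21},\qquad \frac{d^2}{(1-d)(1+d)^2}\le\frac1{12},\qquad \frac{d^2}{(1-d^2)^2}\le0.12 .$$

For $\xi\le2/3$ we have $m\le3$, and (20) with $\omega=1/4$ gives (23). For larger $\xi$, (19) gives

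$$mX\le\big[0.98+0.24\max\{\xi-1.8,0\}\big](1+d)u+0.12\,m(1+1/\xi)\,(1+d)^2\xi\eta .$$

By convexity in $\xi$, the factor $0.12\,m(1+1/\xi)$ is at most $0.9$ on $[2/3,1.8]$ and at most $0.85$ on $[1.8,3]$. This proves (23) for $\xi\le1.8$. It also proves (23) for $1.8\le\xi\le3$ when $u\le1$, because on that interval

$$0.24(\xi-1.8)\le\frac{0.135\,\xi^2}{1+\xi}\le0.15(1+d)\xi\eta .$$

In the remaining case $\xi\ge1.8$ and $u>1$. The left side of (21) is then at least $2.8$, and the right side is at most $2+\frac{21}{16}(\frac{16}{11}-0.99)<2.61$. ■

For a record $s$, let $\xi(s)$ be the least type in $(-1,\bar\xi]$ for which serving is optimal, or $\bar\xi$ if there is none. This is well defined, by continuity and because types near $-1$ refuse. All types below $\xi(s)$ refuse. We do not assume that all types above it serve. Put $v(s)=(1+\xi(s))^n$ and $\sigma=n\Gamma/200$.

**Lemma 3**: At every record, $v\ge1-2nz$ and

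$$vG\ge R:=2+\Lambda(z-z_1-H_1)+2\sigma z_1 .$$

**Proof**: Write $\xi=\xi(s)$. Suppose first that $\xi>0$. Then $v\ge1$, and $z=g_0+dz_0$ because type $0$ refuses. If serving is optimal for $\xi$, apply Lemma 2 and $2\sigma\le0.01\Lambda$. Otherwise $vG\ge(1+\bar\xi)^n\ge2+\Lambda/(1-d)\ge R$.

Now suppose that $\xi\le0$. By Proposition 2,

$$\eta-h_1+dz_1\ \ge\ \frac CA\ \ge\ \frac DA\ \ge\ \max\Big\{g_0,\ g_0+dz_0+\frac{d\xi}{1-d}\Big\}.$$

Since $\kappa<1$, we have $\eta\le(1-d)\xi\le d\xi/(1-d)$. The second entry of the maximum and (7) then show that $z=dz_1-h_1\le dz_1$. The first entry gives $(1-d)\xi\ge g_0-z$. By Bernoulli's inequality,

$$v\ge1-\frac{n(z-g_0)}{1-d}\ge1-2nz .$$

Using $v\le1$ and $z\le dz_1$, we conclude that

$$vG\ge2v-g_0\ge2-\frac{2nz}{1-d}\ge2-2n\kappa(z_1-z)=2+\Lambda(z-z_1)+2n\Gamma(z_1-z).$$

This is at least $R$, because $z_1-z\ge z_1/2$. ■

**Proposition 7**: If $\gamma>\gamma_M$ and $\epsilon\le10^{-5}\,\Gamma$, then the mildest norm is optimal, and its equilibrium $x_*$ is stable.

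**Proof**: Put $y_*=1-x_*$. Proposition 1 gives $F(t\mid1-2t^n)\le2t^n$, so $y_*\le2t^n$. The derivative bound there gives stability.

Suppose that some equilibrium has $W>W_*$. By the inequality of arithmetic and geometric means,

$$\bar p+y<2y_*. \tag{24}$$

In particular $y\le4t^n$, so part 3 of Proposition 1 applies. Put $q=F(t\mid x)$, and note that $n^2q\le2\epsilon$.

*Step 1: refusal probabilities.* Consider a record with $p<1$. Then $t(1+\xi(s))<1$ and $p\ge F(t(1+\xi(s))\mid x)$. By Proposition 1, $p\ge qv$ if $v\le1$, and $p\ge q+(1-8\epsilon)q(v-1)$ if $v\ge1$. Put $v'=\min\{v,1+3nz\}$. Then

$$p\ge q(v'-24n\epsilon z),\qquad v'\le6n,\qquad v'G\ge R. \tag{25}$$

The last inequality follows from Lemma 3 and from $(1+3nz)G\ge2-z+3nz\ge2+\Lambda z\ge R$.

*Step 2: adding the potentials.* Let $\Lambda'=\Lambda-\sigma\in(0,2n)$, and define

$$\ell=p(2-g_0)+(1-p)h_1+0.98(PH-H)+q\Lambda'(Pz-z).$$

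By stationarity and (9), $E\ell=\bar p+y$. We claim that at every record

$$\ell\ge q(2+16n\epsilon z). \tag{26}$$

If $p\ge0.02$, average the branches of (15) to get $H\le(1-p)h_1+\frac34p+PH$. Then $\ell\ge p/4-3.24nq$. This implies (26), because $nq\le2\cdot10^{-5}$.

If $p<0.02$, use $H\le h_1+\frac23H_1$ and $Pz\ge(1-p)z_1$ to get

$$\ell\ge p(G-q\Lambda'z_1)+0.3H_1+q\Lambda'(z_1-z).$$

The factor $G-q\Lambda'z_1$ lies in $(0,4.25]$. Substituting (25) gives

$$\ell\ge q\big[2+(\sigma-102n\epsilon)z+(\sigma-12n^2q)z_1\big]+(0.3-2nq)H_1 .$$

Since $\sigma\ge500n\epsilon$, this again implies (26). Hence

$$\bar p+y\ge2q+16n\epsilon q\,Ez. \tag{27}$$

*Step 3: feedback on beliefs.* If $y\ge y_*$, then $q\ge y_*$, and (27) contradicts (24). So let $y<y_*$.

At every record, $p\ge q\min\{v,1\}$. With Lemma 3 and $g_0\le z$, this gives $p(1-g_0)\ge q(1-3nz)$. By (9), $q-y\le3nq\,Ez$. The derivative bound of Proposition 1 now yields

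$$y_*-q\le2\epsilon(y_*-y)\le2\epsilon(y_*-q)+6n\epsilon q\,Ez .$$

Thus $y_*-q\le8n\epsilon q\,Ez$, and (27) again contradicts (24). ■

### C. The critical ratio

**Corollary 1.** Assume $\beta>c/b$.

1. For fixed $M$ and $\gamma$, the mildest norm is optimal for all $\beta$ sufficiently close to $1$ if $\gamma>\gamma_M$. Otherwise it is optimal for no $\beta$.
2. For fixed $\beta$ and $\gamma$, it is optimal for all sufficiently large $M$ if $\gamma>(3+\sqrt5)/2$. Otherwise it is optimal for no $M$.
3. For fixed $\beta$ and all sufficiently large $\gamma$, it is optimal for every $M$ at once.

**Proof**: The negative statements follow from Proposition 5, and the positive ones from Proposition 7. In parts 1 and 2, $\epsilon\to0$ while $\Gamma$ has a positive limit. In part 3, $t\to0$, we have $\epsilon\le4t$ for all $M$ once $t\le4/9$, and $\Gamma\ge1/2-\kappa$. ■

## V. Numerical Illustrations

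Solving $\Gamma=0$ gives the following critical ratios.

| $M$ | 0 | 1 | 2 | $\to\infty$ |
|---|---|---|---|---|
| $\gamma_M$ | 3.214 | 2.841 | 2.756 | 2.618 |

At $\gamma=3$, for example, a richer record always helps when users observe nothing. It is useless when sufficiently patient users observe a single label.

Four records can already beat all norms with two. Take $M=0$, $\gamma=5/4$ and $\beta=0.99$, so that $t=4/99$. The ladder with $L=1$, $\pi=1$ and $r=3/80$ has belief thresholds $2t/3$ and $16t/13$, and its welfare is about $0.9255$. The mildest norm gives about $0.9208$, and by Proposition 3 no norm with two records exceeds $0.9239$.

For $\beta=0.5$ and $\gamma=5$, the parameters of Fig. 6 in [1], Proposition 7 certifies optimality for every $M\ge13$. We have not tried to optimize the constant $10^{-5}$.

## VI. Conclusions

We asked when a system with limited observations gains by recording more than one bit about each user. If $\gamma\le\gamma_M$, it always does. The gain comes from forgiveness that must be earned, since norms that punish every refusal never help. If $\gamma>\gamma_M$ and pessimistic beliefs are sufficiently rare, the mildest norm is exactly optimal among the finite-record norms of Section II.

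We have not identified the best norm below $\gamma_M$, nor settled the case $\gamma>\gamma_M$ when $\epsilon$ is not small. The results also rest on two features of [1]: users expect their current belief to persist, and records do not change when the requester is bad. Without the second, a norm could make promises contingent on meeting bad requesters, an event whose probability pessimists overestimate. Proposition 7 does not cover such norms.
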